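# Minimax Wasserstein Estimation of the Error Distribution in Equispaced Nonparametric Regression Without a Density Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** Difference-based methods estimate the error variance at the root-$n$ rate whatever the shape of the error distribution. We determine when the whole distribution can be estimated in the same generality. The design is equally spaced on the unit interval, the loss is the Wasserstein-1 distance, and the errors are i.i.d. with mean zero and a bounded third absolute moment. They need not have a density. Over a fixed Hölder ball of mean functions with smoothness $\alpha$, the minimax rate is exactly $(\log n/n)^\alpha$ for $\alpha<1/2$ and $n^{-1/2}$ for $\alpha>1/2$. The root-$n$ rate is unattainable at $\alpha=1/2$. We also find the minimax exponent when the signal-to-noise ratio grows polynomially. The upper bounds follow from one inequality, valid for every continuous mean and expressed through its ordinary differences of order $r$ at all lags. For $\alpha\le r$, the estimator needs no knowledge of the smoothness or the signal-to-noise ratio. The results concern statistical accuracy, and we do not give a polynomial-time algorithm.

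*Key words and phrases:* Error distribution, minimax rate, nonparametric regression, ordinary difference sequence, signal-to-noise ratio, Wasserstein distance.

## 1. INTRODUCTION

Suppose that the data follow the model

$$Y_i=g(x_i)+\varepsilon_i,\qquad x_i=i/n,\quad i=1,\dots,n,$$

where $g$ is unknown and the errors are i.i.d. with mean zero and unknown distribution $F$. The variance of $F$ can be estimated from squared differences of nearby observations (Rice, 1984; Gasser, Sroka and Jennen-Steinmetz, 1986; Hall, Kay and Titterington, 1990). Building on Tong and Wang (2005), Dai, Tong and Zhu (2017) combined differences of any order $r$ over many lags. They recommended the ordinary difference sequence for all sample sizes and signal-to-noise ratios. Up to normalization, this sequence acts on the mean as

$$\Delta_h^rg(x)=\sum_{l=0}^r(-1)^l\binom rl g(x+lh).$$

Such methods require only moments of $F$, and their bias depends on $g$ only through these differences. If $g$ has Hölder smoothness $\alpha$, the minimax rate for the variance is $\max(n^{-1/2},n^{-2\alpha})$, so the root-$n$ threshold is $\alpha=1/4$ (Wang et al., 2008; see also Shen et al., 2020). For recent progress under random designs, see Aronow and Lopatto (2026) and Dobriban et al. (2026).

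Prediction, resampling and risk assessment need more of $F$ than its variance. The usual estimator of $F$ is the empirical distribution of the residuals from a smoother (Akritas and Van Keilegom, 2001; Müller, Schick and Wefelmeyer, 2004b, 2009; Neumeyer and Van Keilegom, 2019). Its root-$n$ theory assumes a smooth error density, as does the theory of error density estimation in Efromovich (2005). Müller, Schick and Wefelmeyer (2004a) treated smooth functionals of $F$, and Drees, Neumeyer and Selk (2014) treated one-sided errors with an irregular endpoint.

The residual-based estimator does need some such assumption. Let the errors take the values $\pm1$, and let the fit $\hat g$ be uniformly within one of $g$. The $i$th residual then lies at distance $|\hat g(x_i)-g(x_i)|$ from the support of $F$. The Wasserstein error is therefore at least the mean absolute error of the fit. For the usual linear smoothers, this has worst-case order $n^{-\alpha/(2\alpha+1)}$ at best, which is slower than $n^{-1/2}$ for every $\alpha$.

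We ask whether the guarantee available for the variance extends to all of $F$. We use the distance

$$W(F,G)=\int|F(t)-G(t)|\,dt=\sup_{\mathrm{Lip}(\phi)\le1}\Big|\int\phi\,dF-\int\phi\,dG\Big|,$$

which controls all Lipschitz functionals at once and remains suitable when $F$ has atoms. Let $\mathcal F$ be the set of distributions with mean zero and $E|\varepsilon|^3\le1$. With $\ell=\lceil\alpha\rceil-1$, let $\mathcal H(\alpha,L)$ be the set of $g\in C^\ell[0,1]$ such that $|g^{(\ell)}(x)-g^{(\ell)}(y)|\le L|x-y|^{\alpha-\ell}$ for all $x,y$. The moment bound fixes the unit of measurement, so $L$ plays the role of a signal-to-noise ratio. Define

$$R_n(\alpha,L)=\inf_{\hat F}\ \sup_{g\in\mathcal H(\alpha,L),\,F\in\mathcal F}EW(\hat F,F).$$

Our main result is that, for fixed $L>0$,

$$R_n(\alpha,L)\asymp\begin{cases}(\log n/n)^\alpha,&0<\alpha<1/2,\\ n^{-1/2},&\alpha>1/2,\end{cases}\tag{1}$$

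and $\sqrt n\,R_n(1/2,L)\to\infty$. To our knowledge, neither the minimax rate nor a root-$n$ estimator was previously available under a moment condition alone. We also show that:

1. a single estimator has a risk bound for every continuous $g$ in terms of $\Delta^r_hg$;
2. for $\alpha>1/2$ and fixed $L$, a version of it is within $o_p(n^{-1/2})$ of the empirical distribution of the centered true errors;
3. for $\alpha>1/2$ and $L=n^\lambda$, the root-$n$ rate is attainable when $\lambda<(2\alpha-1)/4$ and unattainable when $\lambda>(2\alpha-1)/4$.

The estimator rests on a dichotomy. If $F$ has little structure at some scale, then fitting errors of that size do little harm. If it has substantial structure, that structure can be learned and used to follow $g$ to a precision that no linear smoother attains. The logarithm in (1) arises because, on rare stretches of about $\log n$ observations, the structure is absent by chance and the track of $g$ is lost.

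Section 2 constructs the estimator. Section 3 gives the minimax rates, and Section 4 discusses what remains open. The proofs are in two appendices.

## 2. A MULTISCALE FRAMEWORK FOR THE ERROR DISTRIBUTION

### 2.1 Methodology

Fix an order $r\ge1$. For continuous $g$, let

$$\omega_r(g,t)=\sup\{|\Delta_h^rg(x)|:0<h\le t,\ 0\le x\le1-rh\}.$$

Choose an integer $q$ with $4\le q\le\log n$. For $a=0,1,2$, let $A_a$ be the set of indices congruent to $a$ modulo $q$, and let $A_3$ contain the remaining indices. Throughout, $\Lambda=\Lambda(r)$ is a large constant fixed in Appendix A, and $n$ exceeds a constant $n_0(r)$.

Let $J_n$ be the largest integer with $4^{-J_n}\ge n^{-5/9}$. For each $J\in\{1,\dots,J_n\}$, we construct an estimator that aims at accuracy $4^{-J}$. For $j=0,\dots,J$, put

$$D_j=2^j4^{-J},\qquad \gamma_j=\Big\{1+\frac{\min(j,J-j)}8\Big\}^{-2},\qquad \eta_j=2^{-j}\gamma_j,\qquad K_j=\frac{\Lambda^2q\log n}{\eta_j^2}.$$

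Here $D_j$ is a resolution on the response axis and $K_j$ is a window length on the design axis. We also write $D_{J+1}=2D_J$. These quantities satisfy

$$\sum_{j=0}^JD_j\eta_j\le18\cdot4^{-J},\qquad K_{j+1}\ge2.4K_j,\qquad \eta_j\ge\eta_J=D_J=2^{-J}.\tag{2}$$

The mean functions suited to level $J$ form the class

$$\mathcal G_J=\{g\in C[0,1]:\ \omega_r(g,K_j/n)\le D_j/\Lambda\ \text{ for }j=0,\dots,J\}.$$

**Step 1: a pilot from ordinary differences.** For $i\in A_0$ and each multiple $k$ of $q$ in $(rK_J/(r+1),K_J]$, compute

$$V_{i,k}=\sum_{l=1}^r(-1)^{l+1}\binom rlY_{i\pm lk},$$

using the plus sign if $i\le n/2$ and the minus sign otherwise. Divide the lags into $\lceil24\log n\rceil$ groups whose sizes differ by at most one. Let $\check g_i$ be a median of the group averages. Choose $\tilde g\in\mathcal G_J$ to minimize $\max_{i\in A_0}|\tilde g(x_i)-\check g_i|$ to within $D_J/\Lambda$.

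**Step 2: a search for structure.** Put $P=16\cdot2^{J/2}$. Let $\mathcal T_j$ be the set of real trigonometric polynomials $\psi$ with period $P$, angular frequencies at most $1/D_j$, and $\|\psi\|_\infty\le1$. For each $j$, partition $\{1,\dots,n\}$ into consecutive blocks $I_1,\dots,I_B$ with lengths in $[K_j,3K_j]$. For $a=1,2$, define

$$T_b^{(a)}(\psi,\theta)=\frac1{|I_b\cap A_a|}\sum_{i\in I_b\cap A_a}\psi\{Y_i-\tilde g(x_i)+\theta\}.$$

Let $\hat\psi_j\in\mathcal T_j$ maximize

$$Q_j(\psi)=\frac1B\sum_{b=1}^B\sup_\theta\big|T_b^{(1)}(\psi,\theta+D_j)-T_b^{(1)}(\psi,\theta)\big|.$$

Let $\hat\jmath$ be the smallest $j$ with $Q_j(\hat\psi_j)\ge100\eta_j$. If there is none, put $\hat\jmath=J+1$.

**Step 3: alignment.** If $\hat\jmath=J+1$, set $\hat g_i=\tilde g(x_i)$. Otherwise take $j=\hat\jmath$, and let $(\hat v_b)$ minimize

$$\max_b\sup_\theta\big|T_b^{(2)}(\hat\psi_j,\theta-v_b)-T_1^{(2)}(\hat\psi_j,\theta)\big|\tag{3}$$

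subject to $v_1=0$ and $|v_{b+1}-v_b|\le D_j/100$. Set $\hat g_i=\tilde g(x_i)+\hat v_b$ for $i\in I_b$.

**Step 4: residuals.** Let $\hat F_J$ be the empirical distribution of $\{Y_i-\hat g_i:i\in A_3\}$, shifted to have mean zero.

All choices can be made measurably. In Step 1 one may search a countable dense subset of $\mathcal G_J$, and Steps 2 and 3 optimize continuous criteria over compact sets.

Step 1 uses the median-of-means device of Nemirovsky and Yudin (1983). Steps 2 and 3 borrow ideas from multireference alignment (Perry et al., 2019) and phase unwrapping (Itoh, 1982). It is also known that irregular errors can make a regression easier to fit; see Compton and Schramm (2026) for linear models.

### 2.2 A Data-Driven Estimator

Let $F_n^\circ$ be the empirical distribution of the true errors $\{\varepsilon_i:i\in A_3\}$, shifted to have mean zero.

**Proposition 1.** *There is a constant $C_*=C_*(r)$ such that, if $g\in\mathcal G_J$ and $F$ has mean zero and variance at most one, then*

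$$\Pr\{W(\hat F_J,F_n^\circ)>C_*4^{-J}\}\le3n^{-2}.$$

We select the level by the method of Lepskii (1990). Let $\hat J$ be the largest $J\le J_n$ such that

$$W(\hat F_J,\hat F_l)\le2C_*4^{-l}\qquad\text{for all }1\le l<J.$$

The final estimator $\hat F$ is $\hat F_{\hat J}$ if $\int|t|\,d\hat F_{\hat J}(t)\le2$, and the point mass at zero otherwise.

Let $J(g)$ be the largest $J\le J_n$ such that $g\in\mathcal G_1\cap\dots\cap\mathcal G_J$, with $J(g)=0$ if $g\notin\mathcal G_1$. The number $\rho_n(g)=4^{-J(g)}$ depends on $g$ only through its ordinary differences of order $r$.

**Theorem 1.** *There is a constant $C=C(r)$ such that, for every continuous $g$ and every $F$ with mean zero and variance at most one,*

$$EW(\hat F,F)\le EW(F_n^\circ,F)+C\rho_n(g).$$

*If $F\in\mathcal F$, then $EW(\hat F,F)\le C\{n^{-1/2}+\rho_n(g)\}$.*

## 3. MINIMAX RATES

### 3.1 Upper and Lower Bounds

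Write $\delta_n=L(\log n/n)^\alpha$, where $L$ may depend on $n$.

**Theorem 2.** *Let $0<\alpha\le r$.*

*(i) Take $q=4$. There is a constant $C=C(r,\alpha)$ such that, for all $L>0$, $g\in\mathcal H(\alpha,L)$ and $F\in\mathcal F$,*

$$EW(\hat F,F)\le Cn^{-1/2}+C\begin{cases}\delta_n,&\alpha<1/2,\\ \delta_n\log^2n,&\alpha=1/2,\\ \delta_n^{2/(2\alpha+1)},&\alpha>1/2.\end{cases}$$

*(ii) Take $q=\lfloor\log n\rfloor$. Suppose that $\alpha>1/2$ and $L=O(n^\lambda)$ with $\lambda<(2\alpha-1)/4$. Let $\mathbb F_n$ be the empirical distribution of $\varepsilon_1-\bar\varepsilon,\dots,\varepsilon_n-\bar\varepsilon$. Then $W(\hat F,\mathbb F_n)=o_p(n^{-1/2})$, uniformly over $g\in\mathcal H(\alpha,L)$ and $F\in\mathcal F$.*

In part (ii), $\mathbb F_n$ is the estimator one would use if $g$ were known to be constant. The next theorem gives a lower bound for each lag $k$, and it applies to all estimators.

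**Theorem 3.** *Fix $\alpha>0$ and $\kappa>0$. There are constants $c>0$ and $n_1$, depending only on $(\alpha,\kappa)$, with the following property. If $n\ge n_1$, $L>0$, and $k$ is an integer satisfying*

$$\log n\le k\le n,\qquad \sqrt k\,L(k/n)^\alpha\le n^{-\kappa},$$

*then*

$$R_n(\alpha,L)\ge c\,L\Big(\frac kn\Big)^\alpha\sqrt{\frac{\log n}k}.$$

The two error laws in the proof are symmetric, and their densities lie between constant multiples of a normal density. Assuming symmetry, a bounded density or Gaussian tails would therefore not remove this lower bound.

### 3.2 The Effect of the Signal-to-Noise Ratio

**Corollary 1.** *Let $L=L_0n^\lambda$, where $L_0>0$ and $0\le\lambda<\alpha$ are fixed.*

*(i) If $\alpha<1/2$, then $R_n(\alpha,L)\asymp\delta_n$.*

*(ii) If $\alpha=1/2$, then $c\,\delta_n\le R_n(\alpha,L)\le C\delta_n\log^2n$ for large $n$.*

*(iii) If $\alpha>1/2$, then*

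$$R_n(\alpha,L)=n^{-\min\{1/2,\ 2(\alpha-\lambda)/(2\alpha+1)\}+o(1)},$$

*and $R_n(\alpha,L)\asymp n^{-1/2}$ when $\lambda<(2\alpha-1)/4$.*

*Proof.* The upper bounds follow from Theorem 2(i) with $r\ge\alpha$.

For the lower bounds, first take $g=0$ and centered normal errors with standard deviation $1/2$ or $(1+n^{-1/2})/2$. The two samples have bounded Kullback–Leibler divergence, and the error laws are at distance of order $n^{-1/2}$. Hence $R_n\ge cn^{-1/2}$.

Next fix $0<\kappa<\alpha-\lambda$. Theorem 3 with $k=\lceil\log n\rceil$ gives $R_n\ge c\delta_n$. With $k=\lfloor(n^{\alpha-\kappa}/L)^{2/(2\alpha+1)}\rfloor$, it gives

$$R_n\ge cn^{-\kappa}/k\ge cn^{-\kappa}(Ln^{-\alpha})^{2/(2\alpha+1)}.$$

Since $\kappa$ can be arbitrarily small, (iii) follows. ∎

Taking $\lambda=0$ proves (1). Table 1 compares the rates for the variance and for the distribution.

**TABLE 1.** *Minimax rates over a fixed Hölder ball. The variance column is the known result under a bounded fourth moment.*

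| Smoothness | Variance | Distribution |
|---|---|---|
| $0<\alpha<1/4$ | $n^{-2\alpha}$ | $(\log n/n)^\alpha$ |
| $1/4\le\alpha<1/2$ | $n^{-1/2}$ | $(\log n/n)^\alpha$ |
| $\alpha=1/2$ | $n^{-1/2}$ | between $n^{-1/2}\log^{1/2}n$ and $n^{-1/2}\log^{5/2}n$ |
| $\alpha>1/2$ | $n^{-1/2}$ | $n^{-1/2}$ |

The two problems also tolerate different signal strengths. For a mean with Lipschitz constant $L$, Rice's estimator has bias $O(L^2/n^2)$ and remains root-$n$ consistent up to $L=n^{3/4}$. For the distribution, the critical exponent is $1/4$.

## 4. CONCLUSION

Under an equally spaced design and a third moment bound, the whole error distribution can be estimated at the root-$n$ rate in Wasserstein distance over a fixed Hölder ball if and only if $\alpha>1/2$. Below this threshold the rate is $(\log n/n)^\alpha$, and the logarithm is necessary. As in variance estimation, the effect of the mean is controlled by its ordinary differences across lags.

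Two gaps remain in the rates. At $\alpha=1/2$ our bounds differ by a factor $\log^2n$. For $\alpha>1/2$ and $\lambda\ge(2\alpha-1)/4$ we have determined only the exponent.

The estimator is also a theoretical construction. It uses a known upper bound on the error variance, its constants are large, and Step 2 is a nonconvex optimization. We do not know whether the same rates can be reached in polynomial time. Random designs, several covariates and dependent errors are not covered.

## APPENDIX A: PROOFS OF THE UPPER BOUNDS

In Sections A.1–A.4, we fix $J$ and $g\in\mathcal G_J$, and $F$ has mean zero and variance at most one. Constants $c,C$ depend only on $r$. In particular, they do not depend on $\Lambda$ once $\Lambda$ is large. Since $K_J\le\Lambda^2n^{5/9}\log^2n$, we may assume that $rK_J\le n/2$.

We use three classical inequalities (DeVore and Lorentz, 1993). Let $u\in C[0,1]$.

- **Whitney.** On each interval $I\subset[0,1]$, some polynomial of degree less than $r$ is uniformly within $C\omega_r(u,|I|)$ of $u$.
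- **Marchaud.** For $0<t\le1/2$, we have $\omega_1(u,t)\le Ct\{\int_t^1\omega_r(u,s)s^{-2}ds+\|u\|_\infty\}$.
- **Bernstein.** A trigonometric polynomial with angular frequencies at most $1/D$ satisfies $\|\psi'\|_\infty\le\|\psi\|_\infty/D$.

### A.1 The Pilot

**Lemma 1.** *If $\Lambda$ is large enough, then with probability at least $1-n^{-2}$ the function $u=g-\tilde g$ satisfies*

$$\|u\|_\infty\le D_J,\qquad \omega_1(u,3K_j/n)\le D_j/100\quad(j=0,\dots,J).\tag{4}$$

*Proof.* Fix $i\in A_0$. The ratio of any two lags in Step 1 is less than $(r+1)/r$. The products $lk$ with $1\le l\le r$ are therefore all distinct, and the $V_{i,k}$ are independent. Each has variance at most $4^r$ and mean within $\omega_r(g,K_J/n)\le D_J/\Lambda$ of $g(x_i)$.

Each group contains at least $c\Lambda^24^J$ lags. By Chebyshev's inequality, its average is within $CD_J/\Lambda$ of $g(x_i)$ with probability at least $3/4$. By Hoeffding's inequality, the median has this property except with probability $e^{-24\log n/8}=n^{-3}$. Since $g$ is a candidate in Step 1, we obtain

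$$\max_{i\in A_0}|u(x_i)|\le CD_J/\Lambda$$

with probability at least $1-n^{-2}$.

Both $g$ and $\tilde g$ lie in $\mathcal G_J$, so $\omega_r(u,K_j/n)\le2D_j/\Lambda$. Every subinterval of $[0,1]$ of length $(r+1)q/n$ contains $r$ consecutive design points from $A_0$. Whitney's inequality, followed by Lagrange interpolation of the approximating polynomial at these points, gives $\|u\|_\infty\le CD_J/\Lambda$.

Now split Marchaud's integral at the points $K_l/n$, and use $\omega_r(u,s)\le2^r\|u\|_\infty$ for $s\ge K_J/n$. By (2),

$$\omega_1(u,3K_j/n)\le3\omega_1(u,K_j/n)\le\frac{CK_j}\Lambda\sum_{l=j}^J\frac{D_l}{K_l}\le\frac{C'D_j}\Lambda.$$

A large $\Lambda$ gives (4). ∎

Fix such a $\Lambda\ge60$. We now condition on the observations in $A_0$ and assume (4).

### A.2 Detection and Alignment

For a trigonometric polynomial $\psi$, put $m_\psi(\theta)=E\psi(\varepsilon+\theta)$. Define

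$$s_j(\psi)=D_j\|m_\psi'\|_\infty,\qquad \tau_j=\sup_{\psi\in\mathcal T_j}s_j(\psi).$$

Thus $\tau_j$ measures how visible a shift of $F$ by $D_j$ is at resolution $D_j$. For $\psi\in\mathcal T_j$ and $|t|\le D_j$,

$$\frac{|t|}{2D_j}s_j(\psi)\le\|m_\psi(\cdot+t)-m_\psi\|_\infty\le\frac{|t|}{D_j}s_j(\psi).\tag{5}$$

The upper bound is immediate. For the lower bound, expand $m_\psi$ at a maximizer of $|m_\psi'|$ and use Bernstein's inequality $\|m_\psi''\|_\infty\le\|m_\psi'\|_\infty/D_j$.

Let $e_i$ denote $g(x_i)-\hat g_i$ minus its average over $A_3$.

**Lemma 2.** *With conditional probability at least $1-n^{-2}$,*

$$\tau_j\le250\eta_j\ \text{ for all }j<\hat\jmath,\qquad\text{and}\qquad\max_i|e_i|\le D_{\hat\jmath}.$$

*Proof.* *Deviations.* Fix $j$ and put

$$\Xi_b^{(a)}(\psi)=\sup_\theta|T_b^{(a)}(\psi,\theta)-ET_b^{(a)}(\psi,\theta)|.$$

Each block average has at least $K_j/(2q)$ terms. It is $P$-periodic and $D_j^{-1}$-Lipschitz in $\theta$. A grid of mesh $D_j/n$ on one period needs at most $n^2$ points. For fixed $\psi\in\mathcal T_j$, Hoeffding's inequality gives

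$$\Pr\{\Xi_b^{(a)}(\psi)>2/n+x\}\le2n^2\exp\{-x^2K_j/(4q)\}.$$

Taking $x=\eta_j/10$ and using $\eta_j\ge n^{-5/18}$, we find

$$\Pr\{\Xi_b^{(a)}(\psi)>\eta_j/8\}\le n^{-4},\qquad E\Xi_b^{(a)}(\psi)\le\eta_j/6.\tag{6}$$

The average $\bar\Xi(\psi)=B^{-1}\sum_b\Xi_b^{(1)}(\psi)$ depends on at most $2n/q$ observations. Since $B\ge n/(3K_j)$, changing one of them changes it by at most $12q/n$. The bounded differences inequality gives

$$\Pr\{\bar\Xi(\psi)>\eta_j/3\}\le\exp(-cn\eta_j^2/q).$$

The set $\mathcal T_j$ is the unit ball of a space of dimension at most $P/D_j$. It therefore has a $1/n$-net with at most $(3n)^{P/D_j}$ elements. Moreover,

$$\frac{n\eta_j^2D_j}P\ge\frac{n\gamma_j^22^{-7J/2}}{16}\ge\frac{n^{1/36}}{16\log^4n},$$

which exceeds any fixed multiple of $q\log n$ for large $n$. A union bound over the net yields $\sup_{\psi\in\mathcal T_j}\bar\Xi(\psi)\le\eta_j/2$, except with probability $n^{-3}$.

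The function $\hat\psi_j$ is independent of the observations in $A_2$. By (6), $\max_b\Xi_b^{(2)}(\hat\psi_j)\le\eta_j$, except with probability $n^{-3}$. We work on the event that both bounds hold for all $j$, which has probability at least $1-n^{-2}$.

*Detection.* Let $u_b$ be the value of $u$ at the first design point of $I_b$. By (4),

$$|u(x_i)-u_b|\le D_j/100\quad(i\in I_b),\qquad |u_{b+1}-u_b|\le D_j/100.$$

Hence $ET_b^{(a)}(\psi,\theta)$, which is an average of the values $m_\psi\{\theta+u(x_i)\}$, lies within $s_j(\psi)/100$ of $m_\psi(\theta+u_b)$. Together with (5), this gives

$$0.48s_j(\psi)-\eta_j\le Q_j(\psi)\le s_j(\psi)+\eta_j\qquad(\psi\in\mathcal T_j).$$

For $j<\hat\jmath$, it follows that $0.48\tau_j\le101\eta_j$. This proves the first assertion.

*Alignment.* If $\hat\jmath=J+1$, the second assertion follows from (4). Otherwise put $j=\hat\jmath$, $m=m_{\hat\psi_j}$ and $s=s_j(\hat\psi_j)$. Then $s\ge99\eta_j$, so

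$$\sup_\theta|T_b^{(2)}(\hat\psi_j,\theta)-m(\theta+u_b)|\le0.021s\qquad\text{for every }b.$$

The sequence $v_b=u_b-u_1$ is feasible in (3) and has criterion at most $0.042s$. The numbers $t_b=u_b-u_1-\hat v_b$ therefore satisfy

$$\|m(\cdot+t_b)-m\|_\infty\le0.084s.$$

By (5), $|t_b|\le D_j$ implies $|t_b|\le D_j/5$. Since $t_1=0$ and $|t_{b+1}-t_b|\le D_j/50$, induction gives $|t_b|\le D_j/5$ for all $b$. Every $g(x_i)-\hat g_i$ is thus within $0.21D_j$ of $u_1$, and the second assertion follows. ∎

### A.3 The Effect of Centered Fitting Errors

**Lemma 3.** *Let $0\le k\le J+1$, and let $\mu$ be a distribution on $[-D_k,D_k]$ with mean zero. Then*

$$W(F*\mu,F)\le C\Big(4^{-J}+\sum_{j<k}D_j\tau_j\Big).$$

*Proof.* The case $k=0$ is immediate because $D_0=4^{-J}$. Let $k\ge1$, let $e\sim\mu$ be independent of $\varepsilon$, and write $\mathcal B(\phi)=E\{\phi(\varepsilon+e)-\phi(\varepsilon)\}$.

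Given a 1-Lipschitz $\phi$, extend its restriction to $[-P/4,P/4]$ by reflection to a $P$-periodic 1-Lipschitz function $\tilde\phi$. Since $D_k\le1\le P/8$, Chebyshev's inequality gives

$$|\mathcal B(\phi-\tilde\phi)|\le2D_k\Pr(|\varepsilon|>P/8)\le4^{-J}.$$

Fix a real even Schwartz function $V$ whose Fourier transform equals one on $[-1/2,1/2]$ and vanishes outside $(-1,1)$. Put $V_D=D^{-1}V(\cdot/D)$ and $\phi_j=\tilde\phi*V_{D_j}$. Then $\phi_j$ is a $P$-periodic trigonometric polynomial with frequencies at most $1/D_j$, and

$$\|\tilde\phi-\phi_j\|_\infty\le CD_j,\qquad\|\phi_j'\|_\infty\le C.$$

We bound the contribution to $\mathcal B$ of each term in

$$\tilde\phi=(\tilde\phi-\phi_0)+\sum_{j=0}^{k-2}(\phi_j-\phi_{j+1})+\phi_{k-1}.$$

The first term contributes at most $CD_0$.

Next let $\chi=\phi_j-\phi_{j+1}$. It has no frequencies below $1/(4D_j)$, so $m_\chi*V_{4D_j}=0$. Also $\chi/(CD_j)\in\mathcal T_j$. Hence

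$$|\mathcal B(\chi)|\le2\|m_\chi-m_\chi*V_{4D_j}\|_\infty\le CD_j\|m_\chi'\|_\infty\le C'D_j\tau_j.$$

Finally, $\phi_{k-1}'/C\in\mathcal T_{k-1}$, so $\|m_{\phi_{k-1}}''\|_\infty\le C\tau_{k-1}/D_{k-1}$. Because $Ee=0$, Taylor's formula gives $|\mathcal B(\phi_{k-1})|\le CD_{k-1}\tau_{k-1}$. Taking the supremum over $\phi$ proves the lemma. ∎

### A.4 Proof of Proposition 1

Condition on the observations in $A_0\cup A_1\cup A_2$, and assume the conclusions of Lemmas 1 and 2. Put $N=|A_3|\ge n/8$ and $D=D_{J+1}\le1$. By translation invariance of $W$,

$$W(\hat F_J,F_n^\circ)=\Big\|\frac1N\sum_{i\in A_3}\zeta_i\Big\|_{L^1(\mathbb R)},\qquad \zeta_i(t)=\mathbf 1(\varepsilon_i+e_i\le t)-\mathbf 1(\varepsilon_i\le t).$$

The function $N^{-1}\sum E\zeta_i$ has $L^1$ norm $W(F*\mu,F)$, where $\mu$ is the empirical distribution of $\{e_i:i\in A_3\}$. By Lemmas 2 and 3 and (2), this is at most $C4^{-J}$.

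For the centered part, the Cauchy–Schwarz inequality with weight $1+t^2$ gives

$$E\Big\|\frac1N\sum(\zeta_i-E\zeta_i)\Big\|_1\le N^{-1/2}\int\Pr(|\varepsilon-t|\le D)^{1/2}\,dt\le C\sqrt{D/N}.$$

Changing one error changes this norm by at most $2D/N$. By the bounded differences inequality, the norm is at most $C(D\log n/n)^{1/2}$, except with probability $n^{-2}$. This bound is at most $C4^{-J}$ because $4^{-J}\ge n^{-5/9}$. Adding the three exceptional probabilities completes the proof. ∎

### A.5 Proof of Theorem 1

The final truncation never increases the loss, because $\int|t|\,dF\le1$. It also ensures that $W(\hat F,F)\le3$, which settles the case $J(g)=0$.

Let $J(g)\ge1$. With probability at least $1-1/n$, the bound in Proposition 1 holds at all levels $1,\dots,J(g)$. On this event, $J(g)$ passes the selection rule. Hence $\hat J\ge J(g)$ and

$$W(\hat F_{\hat J},F_n^\circ)\le3C_*\rho_n(g).\tag{7}$$

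The complementary event adds at most $3/n\le3\rho_n(g)$ to the risk. This proves the first claim.

For $F\in\mathcal F$, we have $F(t)\{1-F(t)\}\le\min(1,|t|^{-3})$. Therefore

$$EW(F_n^\circ,F)\le N^{-1/2}\Big(1+\int[F(t)\{1-F(t)\}]^{1/2}dt\Big)\le Cn^{-1/2},$$

where the first term in parentheses accounts for centering. ∎

### A.6 Proof of Theorem 2

Here constants may depend on $r$ and $\alpha$. For $g\in\mathcal H(\alpha,L)$ with $\alpha\le r$, we have $\omega_r(g,t)\le2^rLt^\alpha$. Thus $g\in\mathcal G_J$ whenever

$$Cq^\alpha\delta_n\max_{0\le j\le J}2^{j(2\alpha-1)}\gamma_j^{-2\alpha}\le4^{-J}.$$

The maximum is at most $C$ if $\alpha<1/2$, at most $C\log^2n$ if $\alpha=1/2$, and at most $C2^{J(2\alpha-1)}$ if $\alpha>1/2$. Each resulting sufficient condition, if it holds at $J$, also holds at all smaller levels. Consequently $\rho_n(g)\le C(n^{-5/9}+b_n)$, where $b_n$ equals $q^\alpha\delta_n$, $q^\alpha\delta_n\log^2n$ or $(q^\alpha\delta_n)^{2/(2\alpha+1)}$ in the three cases. Theorem 1 now gives (i).

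Under the conditions of (ii), $\rho_n(g)=o(n^{-1/2})$ uniformly. By (7), $W(\hat F_{\hat J},F_n^\circ)=o_p(n^{-1/2})$. In particular, the truncation is inactive with probability tending to one.

It remains to compare $F_n^\circ$ with $\mathbb F_n$. Let $G$, $G_3$ and $G'$ be the uncentered empirical distributions of all errors, of those in $A_3$, and of those outside $A_3$. Then $G-G_3=(1-N/n)(G'-G_3)$ and $n-N\asymp n/q$, so $EW(G,G_3)\le C(qn)^{-1/2}$. Centering at most doubles this distance. This proves (ii). ∎

## APPENDIX B: PROOF OF THEOREM 3

We construct two error laws that differ in the phase of a small oscillation, together with a random mean function that hides the phase. Notation is local to this appendix, and constants depend only on $(\alpha,\kappa)$. We may assume that $\kappa\le1/2$. Put

$$\beta=\frac{\kappa\min(1,\alpha)}8,\qquad T=\lceil n^\beta\rceil,\qquad \nu=\lceil4/\beta\rceil,\qquad M=\lceil kn^\kappa\rceil,\qquad S=\lceil n/M\rceil,$$

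$$H=c_1L(k/n)^\alpha,\qquad a=\frac\beta5\sqrt{\frac{\log n}k},$$

where $c_1\in(0,1]$ is chosen below. For large $n$, we have $a\le1/2$, $H\le n^{-\kappa}$, $MH^2\le2n^{-\kappa}$, $S\le n$ and $SM\le n^2$.

### B.1 The Two Error Laws and the Random Mean

Let $\varphi$ be the $N(0,1/4)$ density, and let $F_\pm$ have the densities

$$f_\pm(y)=\varphi(y)\{1\pm a\cos(2\pi y/H)\}/c_\pm,\qquad c_\pm=1\pm ae^{-\pi^2/(2H^2)}.$$

Both laws are symmetric and belong to $\mathcal F$. Testing against the 1-Lipschitz function $(H/2\pi)\cos(2\pi y/H)$ gives

$$W(F_+,F_-)\ge\{1-o(1)\}\frac{aH}{2\pi}.\tag{8}$$

For $s=0,1,2,\dots$, let $w_s=U_s+\xi_s$, where $U_s$ is a sum of $2\nu$ uniform variables on $[0,1]$ and $\xi_s$ is Bernoulli$(1/2)$. Let $N_s$ be normal with mean zero and standard deviation $Hn^{\alpha\kappa/2}$. All these ingredients are independent.

The characteristic function of $w_s$ has a zero of order $2\nu$ at every nonzero multiple of $2\pi$. Thus $E(w_s^pe^{2\pi\mathrm ilw_s})=0$ for integers $l\ne0$ and $0\le p<2\nu$. By uniqueness of Fourier coefficients,

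$$w_s\bmod1\ \text{is uniform},\qquad E(w_s^p\mid w_s\bmod1)=Ew_s^p\quad(p<2\nu).\tag{9}$$

This property of sums of uniform variables is familiar from dithered quantization (Gray and Stockham, 1993).

Fix an infinitely differentiable $\chi:\mathbb R\to[0,1]$ that equals zero on $(-\infty,-1]$ and one on $[0,\infty)$. For $0\le y\le SM$, define

$$G(y)=H\sum_{s=0}^Sw_s\,\chi\Big(\frac{y-sM}k\Big),\qquad Z_s=H\sum_{l=0}^sw_l+N_s,\qquad h_s(y)=\chi\Big(\frac yM-s\Big)-\chi\Big(\frac yM-s-1\Big).$$

The function $G$ is a staircase. Its $s$th step takes place on the indices $sM-k<i\le sM$, which we call *ramp $s$*. The random mean function is the staircase minus a noisy smooth interpolant:

$$g(x)=G(nx)-\sum_{s=0}^SZ_sh_s(nx).\tag{10}$$

Summation by parts shows that, with $y=nx$,

$$g(x)=H\sum_{s=1}^Sw_s\Big\{\chi\Big(\frac{y-sM}k\Big)-\chi\Big(\frac{y-sM}M\Big)\Big\}-\sum_{s=0}^SN_sh_s(y).$$

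The terms of the first sum have nonoverlapping supports. So do the even terms of the second sum, and so do its odd terms. The Hölder seminorm of $g$ is therefore at most

$$C\Big\{(2\nu+1)H(n/k)^\alpha+\max_{s\le S}|N_s|(n/M)^\alpha\Big\}.$$

Choose $c_1$ so that the first part is at most $L/2$. With probability tending to one, the second part is at most $CLn^{-\alpha\kappa/2}\log n$. Hence

$$\Pr\{g\in\mathcal H(\alpha,L)\}\to1.\tag{11}$$

Let $\mathbb P_\pm$ be the law of $(Y_1,\dots,Y_n)$ with this random mean and independent errors from $F_\pm$. We shall prove that

$$\|\mathbb P_+-\mathbb P_-\|_{\rm TV}\to0.\tag{12}$$

This implies the theorem. Indeed, by (12), any estimator has error at least $W(F_+,F_-)/2$ with probability at least $1/2-o(1)$ under one of the two laws. By (11), the same holds for some fixed $g\in\mathcal H(\alpha,L)$, and (8) gives the stated bound.

### B.2 An Auxiliary Experiment

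Declare each $s\in\{1,\dots,S\}$ *hidden* with probability $1/T$, independently of everything else. Also declare $s=0$ and all $s>S$ hidden. List the hidden sites as $0=s_0<s_1<\cdots$. In the auxiliary experiment we observe:

- the set of hidden sites;
- for each $1\le i\le SM$, a total of $\lceil\log n\rceil^4$ replicates $G(i)+X_{i,l}$, with independent $X_{i,l}\sim\varphi$;
- the variables $Z_0,\dots,Z_S$;
- for each $s\le S$, a report $w_s^*$, equal to $w_s$ if $s$ is not hidden and to $w_s\bmod1$ if it is hidden.

Call the resulting law $\mathbb Q$. Let $\mathbb Q_j$ be the law when the report at $s_j$ is replaced by $(w_{s_j}+1/2)\bmod1$. Then $\mathbb Q_j=\mathbb Q$ as soon as $s_j>S$.

**Lemma 4.** $\|\mathbb P_+-\mathbb P_-\|_{\rm TV}\le\|\mathbb Q-\mathbb Q_0\|_{\rm TV}+o(1)$.

*Proof.* We give one randomized map that takes $\mathbb Q$ close to $\mathbb P_+$ and $\mathbb Q_0$ close to $\mathbb P_-$. Define $G^*$ as $G$, with the reports in place of the $w_s$. At every index $i\ge1$ outside the hidden ramps,

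$$G^*(i)\equiv G(i)\ \text{ under }\mathbb Q,\qquad G^*(i)\equiv G(i)+H/2\ \text{ under }\mathbb Q_0\pmod H.$$

At such indices, the observable function $\lambda_i(y)=1+a\cos[2\pi\{y-G^*(i)\}/H]$ equals $1\pm a\cos[2\pi\{y-G(i)\}/H]$. The sign is plus under $\mathbb Q$ and minus under $\mathbb Q_0$.

Suppose for the moment that the supply of replicates is unlimited. Generate outputs $y_i$ as follows.

- If $i$ is in no ramp, examine successive replicates $y$, accept each with probability $\lambda_i(y)/2$, and output the first accepted value. Then $y_i-G(i)$ has density $f_\pm$.
- On a hidden ramp, output the first replicate at each index.
- On any other ramp, generate a vector coordinatewise by the first rule. Accept the vector with probability $[1-1/\{T\prod_i\lambda_i(y_i)\}]_+$, and repeat until acceptance.

The errors $y_i-G(i)$ are independent of the $w_s$ and $N_s$. They are also independent across ramps and the remaining indices. Put $\Pi(e)=\prod_{i=1}^k\{1\pm a\cos(2\pi e_i/H)\}$. After averaging over whether a ramp is hidden, its error vector has density

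$$\varphi^{\otimes k}\Big\{\frac1T+\Big(1-\frac1T\Big)\frac{(\Pi-1/T)_+}{\int(\Pi-1/T)_+\,\varphi^{\otimes k}}\Big\}.\tag{13}$$

We have $\log\Pi\ge\pm a\sum_i\cos(2\pi e_i/H)-ka^2$ and $ka^2=\beta^2\log n/25$. Under $\varphi^{\otimes k}$, the sum of cosines has mean $o(1)$. Hoeffding's inequality then gives, for large $n$,

$$\int\mathbf 1(\Pi<1/T)\,\varphi^{\otimes k}\le\exp\Big\{-\frac{(\beta\log n/2)^2}{2ka^2}\Big\}\le n^{-3}.$$

Also $c_\pm^k=1+O(n^{-3})$. The integral in (13) therefore equals $1-1/T+O(n^{-3})$, and (13) is within $O(n^{-3})$ of $f_\pm^{\otimes k}$ in $L^1$. There are at most $n$ ramps, so the total discrepancy is $o(1)$.

Every acceptance probability, averaged over its proposal, is at least $1/4$. If each rejection loop is stopped after $\lceil\log n\rceil^2$ attempts, the probability of any failure is $o(1)$, and the available replicates suffice. Finally, subtract $\sum_sZ_sh_s(i)$ from $y_i$ and keep the indices $i\le n$. By (10), the resulting law is within $o(1)$ of $\mathbb P_\pm$. ∎

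### B.3 Moving the Phase Shift Across the Sample

The next lemma moves the altered report from one hidden site to the next. It combines Lindeberg's replacement method with moment matching for Gaussian mixtures, as used for example by Cai and Low (2011).

**Lemma 5.** *Condition on a set of hidden sites whose successive gaps are at most $T^2$. Then $\|\mathbb Q_j-\mathbb Q_{j+1}\|_{\rm TV}\le Cn^{-2}$ for every $j$.*

*Proof.* *Reduction to a window.* Consider the $T+2$ variables

$$z_1=w_{s_j},\qquad z_2=w_{s_{j+1}},\qquad z_{2+l}=\xi_{s_{j+1+l}}\quad(l=1,\dots,T).$$

Reveal $U_{s_{j+1+l}}$ for $l=1,\dots,T$, and reveal $w_s$ at all sites other than these $T+2$. Also reveal $\Sigma=\sum_lz_l$, and supply the reports at $s_j$ and $s_{j+1}$ even if these sites exceed $S$. Extra observations can only increase total variation.

Condition on the revealed $U$'s and $w$'s and on the two reports $o_1,o_2$ at $s_j,s_{j+1}$. By (9), these variables have the same joint law under $\mathbb Q_j$ and $\mathbb Q_{j+1}$. Conditionally, the $z_l$ are independent and $z_3,\dots,z_{T+2}$ are Bernoulli$(1/2)$. Modulo one, the pair $(z_1,z_2)$ equals $(o_1-1/2,o_2)$ under the first law and $(o_1,o_2-1/2)$ under the second. Two facts follow:

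(a) Under both laws, $z_1+z_2=o+D$, with the same constant $o\in[0,1)$ and a random integer $D\in[0,4\nu+2]$.

(b) By (9), every polynomial in $(z_1,z_2)$ of degree less than $2\nu$ has the same expectation under both laws.

The replicates and the $Z_s$ located before ramp $s_j$ do not depend on $z$. Those located from the end of ramp $s_{j+T+1}$ onward depend on $z$ only through $\Sigma$. Both groups may be discarded.

There remain at most $3T^3M$ indices and at most $3T^3$ of the $Z_s$. After subtracting known terms and standardizing, these observations form a vector

$$X=\sum_{l=1}^{T+2}z_lv_l+\text{standard Gaussian noise},$$

where the $v_l$ are fixed vectors satisfying

$$\|v_l\|^2\le3T^3\big(4MH^2\lceil\log n\rceil^4+n^{-\alpha\kappa}\big)\le CT^{-5}\log^4n.$$

We have $|z_l|\le2\nu+1$ and, for large $n$,

$$(2\nu+1)\sum_l\|v_l\|\le1/T.\tag{14}$$

*Hermite expansion.* Put $\mu=\sum_lz_lv_l$. With respect to standard Gaussian measure times counting measure on $o+\mathbb Z$, the density of $(X,\Sigma)$ at $(x,y)$ is

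$$E\big[e^{\langle x,\mu\rangle-\|\mu\|^2/2}\,\mathbf 1(\Sigma=y)\big].$$

The exponential equals $\sum_{p\ge0}\mathsf H_p(\mu,\dots,\mu)/p!$, where $\mathsf H_p$ is the multilinear Hermite (Wick) polynomial in $x$. Under Gaussian measure,

$$\|\mathsf H_p(u_1,\dots,u_p)\|_{L^2}\le\sqrt{p!}\,\prod_{i=1}^p\|u_i\|.$$

By (14), the terms with $p\ge\nu$ contribute at most $2T^{-\nu}$ in $L^1$ under either law.

Expand the other terms by multilinearity. By (14) again, the $L^1$ norms of the coefficients $\mathsf H_p(v_{l_1},\dots,v_{l_p})/p!$ sum to at most two. It is therefore enough to show, for each $p<\nu$ and each choice of $l_1,\dots,l_p$, that the sequence

$$y\mapsto E\{z_{l_1}\cdots z_{l_p}\mathbf 1(\Sigma=y)\}\tag{15}$$

differs between the two laws by at most $CT^{-\nu/2}$ in $\ell^1$.

*Binomial smoothing.* The monomial in (15) is $z_1^{p_1}z_2^{p_2}$ times a product of $t$ distinct Bernoulli variables, where $p_1+p_2+t<\nu$. Let $b$ be the Binomial$(T-t,1/2)$ mass function on $\mathbb Z$, and let $\nabla b=b-b(\cdot-1)$. By (a) and the identity $b(\cdot-D)=(1-\nabla)^Db$, the value of (15) is

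$$2^{-t}\sum_{i=0}^{4\nu+2}(-1)^iE\Big\{z_1^{p_1}z_2^{p_2}\binom Di\Big\}\,\nabla^ib(y-o-t).$$

For $i<\nu$, the expression in braces is a polynomial in $(z_1,z_2)$ of degree less than $2\nu$. By (b), these terms agree under the two laws.

For $i\ge\nu$, the expectations are bounded by a constant. Write $b$ as a convolution of $\nu$ binomial mass functions, each with at least $\lfloor(T-t)/\nu\rfloor$ trials. By unimodality, the first difference of each factor has $\ell^1$ norm equal to twice its maximum, which is at most $CT^{-1/2}$. Hence $\|\nabla^ib\|_1\le CT^{-\nu/2}$ for $\nu\le i\le4\nu+2$.

This proves the required bound on (15). The lemma follows because $T^{-\nu/2}\le n^{-2}$. ∎

The probability that some gap between hidden sites exceeds $T^2$ is at most $n(1-1/T)^{T^2}\le ne^{-T}$. Outside this event, at most $S+1$ applications of Lemma 5 lead from $\mathbb Q_0$ to $\mathbb Q$. Thus $\|\mathbb Q_0-\mathbb Q\|_{\rm TV}=O(1/n)$, and Lemma 4 gives (12). All estimates are uniform in the admissible $L$ and $k$, so Theorem 3 is proved. ∎
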